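# The Longest Winnable Wordle List Has Θ(g·min{g, d})^d Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many words of length $d$ a Wordle word list can contain if it admits a winning strategy with $g$ guesses. Over an unrestricted alphabet, we show that the $d$th root of the maximum is $\Theta(g\min\{g,d\})$. As $g\to\infty$, this root is asymptotic to $\frac e2g^2$ when $g=o(d)$, and to $gd$ when $d=o(g)$. In both ranges, allowing guesses from outside the word list leaves the asymptotics unchanged, while "hard mode" divides the root by $e+o(1)$, provided that $d\to\infty$. We also determine the root up to a constant factor for every alphabet size.

## 1 Introduction

In Wordle, a player tries to find a hidden word by guessing words of the same length. Each letter of a guess is colored green if it is correctly placed, yellow if it belongs elsewhere in the hidden word, and gray otherwise. Rosenbaum [9] formalized the game using a list $W$ of possible targets of length $d$, a dictionary $D\supseteq W$ of legal guesses, and a limit of $g$ guesses. He proved that deciding whether the player can always win is NP-complete. His certificate is a *strategy tree*, which has one leaf per target, depth less than $g$, and at most $3^d$ children at each vertex.

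In this paper, we ask how large such a tree can be. That is, *how long can a winnable word list be?* The shape of the tree gives $|W|\le 3^{d(g-1)}$, which is exponential in $g$. We show that the true answer is polynomial in $g$ for each $d$. Over an unrestricted alphabet, the largest value of $|W|^{1/d}$ is $\Theta(g\min\{g,d\})$ for all $d$ and $g$. Theorem 1 proves this, and gives the order of growth for every alphabet size.

Our main results, Theorems 2 and 3, give the leading constants when $g$ and $d$ have different orders of magnitude. They also cover hard mode, in which green letters must stay in place and yellow letters must be reused. For an unrestricted alphabet and $g\to\infty$, the largest value of $|W|^{1/d}$ is as follows, up to a factor $1+o(1)$.

| Rules | $g=o(d)$ | $d=o(g)$ |
|---|---|---|
| any dictionary | $\frac e2\,g^2$ | $gd$ |
| $D=W$ | $\frac e2\,g^2$ | $gd$ |
| hard mode | $\frac12\,g^2$ | $g\,(d!)^{1/d}$ |

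Thus, when $d\to\infty$, hard mode costs a factor of $e$ per letter in both ranges. For $g=\Theta(d)$, we determine only the order of growth.

The idea behind these results is that a cell of a guess can test either whether a new letter occurs or where a known letter sits, but it can *fail* only one of these tests. For long words, the best strategy divides its cells equally between the two tests for as long as enough columns remain unsolved. Hard mode prevents this, because it forces the player to leave solved columns idle.

### 1.1 Related Work

Lokshtanov and Subercaseaux [8] proved NP-hardness independently of [9], in the model where $D=W$. They also observed that $|\Sigma|$ guesses always suffice over an alphabet $\Sigma$. Cunanan and Thielscher [2] bound the performance of strategies using the largest branching of a strategy tree. We know of no earlier bound for arbitrary alphabets and word lists that is subexponential in $g$.

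The closest work is that of Kutin, Smithline, and Vatter [4], which builds on [5]. Their targets are the permutations of $d$ known letters. They prove that the maximum number of permutations solvable in $g$ guesses is the sum of Eulerian numbers $\sum_{k<g}A(d,k)$. In their game yellow carries no information, and their optimal strategy obeys the rules of hard mode. They remark that hard mode is a real restriction in Wordle itself, and our results quantify this. Our proofs do not use their theorem.

Li and Zhu [7] study the worst-case number of guesses for Mastermind with Wordle's feedback. The simple strategy of first finding the letters and then placing them, which we use for $d=o(g)$, is not new; see [6, 7]. Hard mode has been studied computationally for English word lists in [1, 3]. Our upper bounds use the standard technique of weighting codewords, as in Kraft's inequality.

## 2 Preliminaries

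We use the model of [9], and write $[n]=\{1,\dots,n\}$.

**Definition 2.1.** A ***Wordle instance*** $(\Sigma,d,D,W,g)$ has a finite alphabet $\Sigma$, a word list and a dictionary $W\subseteq D\subseteq\Sigma^d$, and a game length $g$. The ***response*** to a guess $u\in D$ against a target $w\in W$ colors the $d$ cells of $u$ as follows.

- Cell $i$ is green if $u_i=w_i$.
- If a letter occurs $k$ times in the non-green columns of $w$, then its leftmost $k$ non-green cells in $u$ are yellow (all of them, if there are fewer than $k$).
- All other cells are gray.

A ***strategy*** chooses each guess as a function of the earlier responses. It is ***winning*** if it guesses every target $w\in W$ within $g$ rounds.

The response is determined by the set of green cells together with the multiplicities in $w$ of the letters of $u$. Also, a letter of $u$ occurs in $w$ if and only if one of its cells is not gray. We let a winning strategy repeat the target once it has been guessed. Every play then consists of $g$ guesses $u^1,\dots,u^g$, with $u^g=w$.

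**Definition 2.2.** A strategy is in ***hard mode*** if each guess keeps the green letters of the preceding guess in place and contains every letter that was yellow in it. A strategy is ***consistent*** if each guess, had it been the target, would have produced all of the earlier responses.

Consistent play is called superhard mode in [3]. Every consistent strategy is in hard mode. Our results hold for both notions, and hence for any rule between them.

**Definition 2.3.** Let $N(d,g)$ be the maximum of $|W|$ over all instances with parameters $d$ and $g$ that have a winning strategy. We define four restricted maxima:

- $N_\sigma(d,g)$, where $|\Sigma|\le\sigma$;
- $N^=(d,g)$, where $D=W$;
- $H(d,g)$, where the strategy is in hard mode;
- $H^*(d,g)$, where the strategy is consistent.

**Lemma 2.4.** We have $H^*\le H\le N$ and $H^*\le N^=\le N$. Moreover, for $F\in\{N^=,H^*\}$,
$$F(d_1+d_2,g)\ge F(d_1,g)\,F(d_2,g).$$

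*Proof.* In the first assertion, only $H^*\le N^=$ needs an argument. Suppose that a consistent winning strategy guesses $u$ in round $t$ of some play. Against the target $u$ it receives the same first $t-1$ responses, so it again guesses $u$ in round $t$. We may therefore replace both $W$ and $D$ by the set of all guesses that the strategy makes. This set contains $W$.

For the second assertion, take two instances over disjoint alphabets, and form $W_1\times W_2$ and $D_1\times D_2$ by concatenation. Responses also concatenate, so the two strategies can be run side by side. This preserves consistency and the condition $D=W$. ∎

**Fact 2.5.** Suppose that a bipartite graph has $n$ vertices on each side, and that each vertex has at most $n/2$ non-neighbors on the other side. Then the graph has a perfect matching.

This follows from Hall's theorem. A nonempty set of at most $n/2$ vertices on one side has at least $n/2$ neighbors, and a larger set has all $n$.

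### 2.1 Letter Questions and Position Questions

For our upper bounds, we break a play into yes/no questions. Fix a winning strategy and a target $w$. We maintain a set of ***discovered*** letters and a set of ***closed*** columns, both initially empty. The other columns are ***open***. We read the cells round by round, from left to right. At a cell in column $i$ containing the letter $a$, we do the following.

1. If $a$ is not discovered, ask the ***letter question*** "does $a$ occur in $w$?" If it does, then $a$ becomes discovered and its multiplicity in $w$ is announced.
2. If $a$ is now discovered and column $i$ is open, ask the ***position question*** "is $w_i=a$?" If it is, then column $i$ becomes closed.

Since $u^g=w$, every letter of $w$ is eventually discovered and every column is eventually closed.

**Lemma 2.6.** Each cell produces at most one "no," and a green cell produces none. The answers and announcements made so far determine the next question and its round. The complete sequence determines $w$.

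*Proof.* A position question is asked only about a letter that occurs in $w$, which gives the first assertion. After a guess has been read, we know the multiplicity in $w$ of each of its letters. We also know which cells are green: either the column was already closed, so that we know its letter, or the guessed letter is absent, or a position question was asked. This determines the response, and hence the next guess. The last guess is $w$. ∎

## 3 The Order of Growth

We begin with bounds that hold for all values of the parameters.

**Theorem 1.** For positive integers $\sigma,d,g$, let $M=\min\{\sigma,\ gd,\ g^2,\ g+g\sigma/d\}$. Then
$$M/44\le N_\sigma(d,g)^{1/d}\le 34M.$$
Over an unrestricted alphabet,
$$\tfrac1{22}\,g\min\{g,d\}\le H^*(d,g)^{1/d}\le N(d,g)^{1/d}\le 34\,g\min\{g,d\}.\tag{1}$$

Two of the upper bounds come from direct encodings of the target.

**Lemma 3.1.** We have $N(d,g)\le(gd)^d$ and $N_\sigma(d,g)\le\big(eg(1+\sigma/d)\big)^d$.

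*Proof.* Fix a winning strategy. For each column $i$, record the first of the $gd$ cells in which the letter $w_i$ is guessed. Given $u^1,\dots,u^t$, this record tells us exactly which columns of $w$ hold each letter of $u^t$. It therefore determines the response and the next guess. By induction it determines $w$, which proves the first bound.

For the second bound, record the multiset of letters of $w$, and the first round in which each column is green. Given $u^1,\dots,u^t$, we then know $w_i$ for every column $i$ that has been green by round $t$. So we know the green cells of $u^t$, and again the record determines the response. The number of records is at most $\binom{\sigma+d}{d}g^d\le(eg(1+\sigma/d))^d$. ∎

The next bound will turn out to be sharp for long words. For $0\le z\le 1$, put
$$\beta(z)=\min\{1/2,\ 1-z\}.$$
Informally, $\beta(z)$ is the fraction of cells to spend on position questions when a fraction $z$ of the columns is closed.

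**Lemma 3.2.** For all $d$ and $g$,
$$N(d,g)\le e^{2d}\prod_{j=0}^{d-1}\Big(2+g\big(1-\beta(j/d)\big)\Big)\Big(1+g\,\beta(j/d)\Big).$$

*Proof.* For $0\le j<d$, define the prices
$$p_j=\frac1{g(1-\beta(j/d))},\qquad q_j=\frac1{g\,\beta(j/d)},$$
and put $p_d=0$. The sequence $p_j$ is nonincreasing and at most $2/g$. The sequence $q_j$ is nondecreasing and at least $2/g$. Further, $(d-j)q_j=\max\{2(d-j),d\}/g$ is nonincreasing, and
$$jp_j+(d-j)q_j=2d/g.\tag{2}$$

At any moment of a play, let $x$ be the sum of the announced multiplicities, and let $y$ be the number of closed columns. Each closed column of $w$ holds a discovered letter, so $y\le x$. We charge $p_x$ for each "no" to a letter question, and $q_y$ for each "no" to a position question.

**Claim.** Each round is charged at most $2d/g$.

**Proof of Claim.** Suppose the round begins with $y=j$ and ends with $y=k$. If $j=d$, nothing is charged. Otherwise, each of the $j$ cells in previously closed columns is charged at most $p_j$, because $x\ge j$. The $k-j$ cells whose columns close are green, so they are free. If $k<d$, each of the other $d-k$ cells produces at most one "no," and is charged at most $q_k$. Since $(d-k)q_k\le(d-j)q_j$, the claim follows from (2).

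We now encode $w$ by the following data:

- the set $X$ of values less than $d$ taken by $x$;
- for each $j\in X$, the number $A_j$ of letter questions answered "no" while $x=j$;
- for each $0\le j<d$, the number $B_j$ of position questions answered "no" while $y=j$.

The numbers $A_j$ and $B_j$ tell us when each "yes" occurs, and the gaps in $X\cup\{d\}$ give the announcements. Once $x=d$, all letter questions are answered "no." By Lemma 2.6, the code determines $w$.

By the claim, the code of every $w\in W$ satisfies $\sum_{j\in X}p_jA_j+\sum_jq_jB_j\le2d$. Summing over all possible codes gives
$$|W|\,e^{-2d}\le\sum_{X,A,B}e^{-\sum p_jA_j-\sum q_jB_j}\le\prod_{j=0}^{d-1}\Big(1+\frac1{1-e^{-p_j}}\Big)\frac1{1-e^{-q_j}}.$$
The lemma follows because $1/(1-e^{-z})\le1+1/z$ for $z>0$. ∎

The lower bounds are assembled from short blocks.

**Lemma 3.3.** If $A+b-1\le g$, then some list of $b!\,A^b$ words of length $b$ over $bA$ letters has a consistent winning strategy with $g$ guesses.

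*Proof.* Let $\Sigma=[b]\times[A]$. Let $W$ consist of the words that contain, for each $s\in[b]$, exactly one letter of the form $(s,\alpha_s)$. In round $t$, guess an arrangement of the letters $(s,\min\{t,\alpha_s\})$ that would have produced all earlier responses.

The player knows these letters, because the earlier responses reveal $\alpha_s$ whenever $\alpha_s<t$. A suitable arrangement also exists. To obtain one, take the target and replace $(s,\alpha_s)$ by $(s,t)$ whenever $\alpha_s>t$. Neither letter has been guessed yet, so no response changes.

From round $\alpha_s$ on, the letter $(s,\alpha_s)$ is in every guess. It never returns to a column where it was yellow, and it never leaves a column where it was green. Hence it is green by round $\alpha_s+b-1\le g$. ∎

*Proof of Theorem 1.* Lemma 3.2 gives $N(d,g)^{1/d}\le e^2(2+g)(1+g/2)\le34g^2$. Together with Lemma 3.1 and the bound $|W|\le\sigma^d$, this proves the upper bounds.

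Suppose that $\sigma\ge d$. Let $h=\lceil g/2\rceil$ and $A=\min\{h,\lfloor\sigma/d\rfloor\}$, so that $A\ge\frac12\min\{g,\sigma/d\}$. Split the columns into $\lceil d/h\rceil$ blocks whose sizes differ by at most one. Each size $b$ satisfies $\frac14\min\{g,d\}\le b\le h$. Apply Lemma 3.3 to each block, and combine the blocks as in Lemma 2.4. The resulting list uses $dA\le\sigma$ letters and has a consistent winning strategy. Since $b!\ge(b/e)^b$,
$$|W|^{1/d}\ge\frac1{8e}\min\{g,\sigma/d\}\min\{g,d\}\ge\frac M{16e}.$$
The case $\sigma=gd$ also gives the lower bound in (1).

Finally, suppose that $\sigma<d$, and let $s=\min\{\sigma,g\}\ge M/2$. The list $[s]^d$ is won by guessing the letter $t$ in round $t$ in every column that is not yet green, and keeping the green letters. ∎

**Remark 3.4.** By (1), every list $W$ requires at least $|W|^{1/(2d)}/6$ guesses, whatever the dictionary. If only green cells were reported, the longest winnable list would have exactly $g^d$ words. Indeed, the first green round of each column would determine the target, and $[g]^d$ is winnable. For $g\le d$, then, yellow raises the number of words per letter from $g$ to $\Theta(g^2)$.

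## 4 Sharp Constants

We now find the leading constants, and show that they are attained without any guesses from outside the word list.

**Theorem 2.** Let $g\to\infty$, and let $F$ be either $N$ or $N^=$. Then
$$F(d,g)^{1/d}=\begin{cases}(e/2+o(1))\,g^2&\text{if }g=o(d),\\ (1+o(1))\,gd&\text{if }d=o(g).\end{cases}$$

In both the upper and the lower bound, the constant $e/2$ arises from the identity
$$\int_0^1\ln\big(\beta(z)(1-\beta(z))\big)\,dz=\tfrac12\ln\tfrac14+\int_0^1\ln z\,dz=-\ln(2e).\tag{3}$$
The main work is a construction that matches Lemma 3.2. Its strategy discovers one batch of letters while it places the preceding batch.

**Lemma 4.1.** For every $\varepsilon\in(0,1)$ there is an integer $m$ with the following property. For all sufficiently large $g$, some positive integer $d_0\le mg$ satisfies
$$N^=(d_0,g)\ge\big((e/2-\varepsilon)g^2\big)^{d_0}.$$

*Proof.* Let $K$ be a large integer depending only on $\varepsilon$, and put $m=4K$ and $n=Km$. Let $R$ be the largest even integer with $RK+n+1\le g$. Set
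$$T=RK,\qquad d=Rn=mT.$$
The alphabet consists of $[T]\times[d]$ and a filler symbol. We call column $i$ the ***home*** of the letter $(t,i)$.

**The strategy.** The first $T$ rounds form stages $0,\dots,R-1$, of $K$ rounds each. We describe the guesses together with certain choices that specify the target. The word list will contain one target for each sequence of choices.

In each stage $r\le R-2$, a batch of $n$ letters is selected. These letters are placed during stage $r+1$, at a rate of $m$ per round. For $1\le r\le R-1$, let
$$L_r=d\,\beta(r/R)=n\min\{R/2,\ R-r\}.$$
Then $L_r\ge n$, and at least $d-rn\ge L_r$ columns are unfilled throughout stage $r$. Round $t$ of the game, lying in stage $r$, has two parts.

1. If $r\ge1$, then $km$ letters of the preceding batch are still unplaced, for some $k\in[K]$. Let $c=\lfloor L_r/(km)\rfloor$. The guess has $c$ copies of each of these letters in the leftmost $kmc$ unfilled columns. They are arranged so that no letter is in a column where it has been guessed before. We *choose* $m$ of the letters and one copy of each, and place each chosen letter in the target at the column of its chosen copy.
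2. Every other column $i$ of the guess holds the fresh letter $(t,i)$. If $r\le R-2$, we *choose* $m$ of these fresh letters to join the current batch.

The arrangement in part 1 is a perfect matching between copies and columns, and it exists by Fact 2.5. To see this, note that $kmc\ge L_r/2$. An unplaced letter has been guessed in its home and in at most $L_r/m$ columns in each earlier round of the stage. It is therefore barred from at most
$$1+(K-1)L_r/m\le L_r/4\le kmc/2$$
columns. Each column has held letters of this batch in fewer than $2K$ rounds, so it bars at most $2Kc\le kmc/2$ copies. We always use the lexicographically first valid arrangement.

After round $T$, we put the filler in the $n$ unfilled columns of the target. Let $W$ be the set of targets obtained in this way.

Consider the response of such a target in round $t\le T$. No letter is ever placed in a column where it was guessed in an earlier round, so the green cells are exactly the chosen copies. The chosen fresh letters are yellow, the other fresh letters are gray, and every batch letter occurs once in the target. Thus the choices made through round $t$ determine the response, and the response reveals the choices made in round $t$. It follows that we have described a strategy, that distinct sequences of choices give distinct targets, and that the player can guess the target in round $T+1$.

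**Counting the targets.** For $1\le r\le R-2$, whatever the earlier choices, the number of choices in stage $r$ is at least
$$P_r=\binom{d-L_r}{m}^{K}\prod_{k=1}^K\binom{km}{m}\Big\lfloor\frac{L_r}{km}\Big\rfloor^m.$$
We have $\prod_k\binom{km}m=n!/m!^K$ and $d-L_r\ge d/2$. Therefore
$$P_r\ge\theta_r^n\cdot\frac{(d-L_r)^n}{m!^K}\cdot\frac{n!}{m!^K}\cdot\frac{L_r^n}{K!^m\,m^n}=\Big(\theta_r\,\gamma_K\,T^2\,\beta(r/R)\big(1-\beta(r/R)\big)\Big)^n,$$
where
$$\theta_r=\Big(1-\frac{2m}d\Big)\max\Big\{\frac12,\ 1-\frac n{L_r}\Big\},\qquad\gamma_K=\frac{m\,(n!)^{1/n}}{(m!)^{2/m}\,(K!)^{1/K}}.$$
Stirling's formula shows that $\gamma_K\to e^2$ as $K\to\infty$. We fix $K$ so that $\gamma_K/(2e)>e/2-\varepsilon$.

Now let $g\to\infty$, so that $R\to\infty$ and $T=g-O(1)$. Since $n/L_r=1/\min\{R/2,R-r\}$, we have $\prod_r\theta_r\ge R^{-O(1)}$. The integrand in (3) is monotone and integrable, so its Riemann sums over the points $r/R$, $1\le r\le R-2$, converge to the integral. From $|W|\ge\prod_{r=1}^{R-2}P_r$ and $d=Rn$, we obtain
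$$|W|^{1/(d+1)}\ge(1-o(1))\,\frac{\gamma_K}{2e}\,g^2.\tag{4}$$

**Making every guess a target.** Call a letter ***stray*** in a word if it occurs outside its home. Let $U$ be the set of words of length $d$ over $[T]\times[d]$ that have at most $n$ distinct stray letters, none of which also occurs in its home. The first $T$ guesses of our strategy always lie in $U$. So do the following words:

- for each $t\in[T]$, the word $f^t=(t,1)(t,2)\cdots(t,d)$;
- for each letter $a\in[T]\times[d]$, a word $a^*$ that has $a$ in every column except its home, where it has a different letter with the same home.

Any target in $U$ can be found using guesses from $U$. First guess $f^1,\dots,f^T$. The green cells reveal all letters that are in their homes, and the yellow cells name the stray letters. Next guess $a^*$ for each stray letter $a$, which reveals its columns. Finally guess the target. This takes at most $T+n+1\le g$ rounds.

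Append a new symbol $\mathtt0$ to each word of $W$, and a new symbol $\mathtt1$ to each word of $U$. Use the union as both the word list and the dictionary. Both of our strategies begin with $f^1\mathtt1$, and the color of the last cell tells the player which of them to continue. Hence $N^=(d+1,g)\ge|W|$. By (4), the lemma holds with $d_0=d+1\le mg$. ∎

*Proof of Theorem 2.* First suppose that $g=o(d)$. In Lemma 3.2, the first factor is nondecreasing in $j$ and the second is nonincreasing. Comparing the sums of their logarithms with integrals gives
$$\ln\frac{N(d,g)^{1/d}}{g^2}\le2+\int_0^1\ln\Big(\big(\tfrac2g+1-\beta(z)\big)\big(\tfrac1g+\beta(z)\big)\Big)dz+\frac{\ln(1+g/2)}d.$$
By monotone convergence and (3), the right side tends to $2-\ln(2e)=\ln(e/2)$.

For the lower bound, fix $\varepsilon$, and take $m$ and $d_0$ from Lemma 4.1. Write $d=kd_0+r$ with $0\le r<d_0\le mg$. If $r>0$, then (1) and Lemma 2.4 give
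$$N^=(r,g)\ge g^{2r}\Big(\frac r{22mg}\Big)^r\ge g^{2r}e^{-22mg},$$
where we used $(r/z)^r\ge e^{-z}$ for $z>0$. Combining this remainder with $k$ blocks of length $d_0$ yields
$$N^=(d,g)\ge\big((e/2-\varepsilon)g^2\big)^d\,e^{-O_\varepsilon(g)}.$$
Since $g=o(d)$ and $\varepsilon$ is arbitrary, the first case follows.

Now suppose that $d=o(g)$. The upper bound is in Lemma 3.1. For the lower bound, take $|\Sigma|=(g-d)d$ and $D=W=\Sigma^d$. Spend $g-d$ guesses trying each letter once. This reveals the letters of the target, of which there are at most $d$. Guess the constant word $aa\cdots a$ for all but one of these letters, and then guess the target. Hence $N^=(d,g)^{1/d}\ge(g-d)d$. ∎

## 5 Hard Mode

The strategies of Section 4 freely abandon green and yellow letters. Our last theorem measures what this freedom is worth.

**Theorem 3.** Let $g\to\infty$, and let $F$ be either $H$ or $H^*$. Then
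$$F(d,g)^{1/d}=\begin{cases}(1/2+o(1))\,g^2&\text{if }g=o(d),\\ (1+o(1))\,g\,(d!)^{1/d}&\text{if }d=o(g).\end{cases}$$
Consequently, if $d,g\to\infty$ and $g/d$ tends to $0$ or to $\infty$, then $\big(N(d,g)/F(d,g)\big)^{1/d}\to e$.

The upper bounds use two properties of hard mode, both of which follow by induction on $t$. Every column that is closed by the end of round $t$ is green in $u^t$. Every letter that is discovered by the end of round $t$ occurs in $u^t$.

**Lemma 5.1.** For all $d$ and $g$, we have $H(d,g)^{1/d}\le\frac12\,g\,(\sqrt g+\sqrt2)^2$. If $W$ is winnable in hard mode and no word of $W$ repeats a letter, then $|W|\le\binom{g+1}2^d$.

*Proof.* Fix a winning strategy in hard mode, a real number $h\ge1$, and a sequence of $k$ positive integers with sum $d$. Consider the targets whose announced multiplicities form this sequence. By Lemma 2.6, their yes/no answers trace paths to distinct leaves of a binary tree of questions.

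We assign probabilities to the edges of this tree. In round $t$, write $\ell=g-t+1$ and
$$\pi_\ell=\frac{\ell-1}\ell,\qquad\rho_\ell=\frac{\ell+h-1}{\ell+h}.$$
A position question is answered "no" with probability $\pi_\ell$, and "yes" with probability $1/\ell$. A letter question is answered "no" with probability $\pi_\ell\rho_\ell$, and "yes" with probability
$$1-\pi_\ell\rho_\ell=\frac{2\ell+h-1}{\ell(\ell+h)}\ge\frac2{\ell+h}.$$

Fix one of the targets. Let $y_t$ and $k_t$ be the numbers of closed columns and discovered letters after round $t$. By Lemma 2.6 and the two properties of hard mode, round $t$ has at most $d-y_t$ answers "no." At most $d-k_t$ of them are to letter questions. The answers in round $t$ therefore have probability at least
$$\pi_\ell^{\,d-y_t}\Big(\frac1\ell\Big)^{y_t-y_{t-1}}\rho_\ell^{\,d-k_t}\Big(\frac2{\ell+h}\Big)^{k_t-k_{t-1}}.$$
In the last round $y_g=d$, and we read $0^0$ as $1$.

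Multiply these bounds over all rounds, and regroup the factors.

- A column that closes in the round with parameter $\ell$ contributes $\frac1\ell\prod_{j=\ell+1}^g\pi_j=\frac1g$.
- A letter discovered in the round with parameter $\ell$ contributes $\frac2{\ell+h}\prod_{j=\ell+1}^g\rho_j=\frac2{g+h}$.
- The remaining factor is $\big(\prod_{j=1}^g\rho_j\big)^{d-k}=\big(\frac h{g+h}\big)^{d-k}$.

The probabilities of the leaves sum to at most $1$. So at most $g^d(g+h)^d\,2^{-k}h^{-(d-k)}$ targets have the given sequence. Taking $k=d$ and $h=1$ proves the second assertion.

In general, there are at most $\binom dk$ sequences of length $k$. Summing over $k$ gives
$$|W|^{1/d}\le g(g+h)\Big(\frac12+\frac1h\Big),$$
and the choice $h=\sqrt{2g}$ proves the first assertion. ∎

**Lemma 5.2.** For all $d$ and $g$, we have $H(d,g)\le d!\,(g+2\sqrt g)^d$.

*Proof.* We keep $d$ numbered slots. At the start of each round, assign the distinct undiscovered letters of the guess, in order of appearance, to the first free slots. There is room, because the guess also contains every discovered letter. A letter that occurs in the target keeps its slot for good. The other letters release their slots at the end of the round.

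Encode $w$ by the map $f:[d]\to[d]$ that sends $i$ to the slot of $w_i$, together with the round in which each slot in the image of $f$ received its permanent letter. Given $u^1,\dots,u^t$, this code tells us which columns of $w$ hold each letter of $u^t$. As in Lemma 3.1, it determines $w$. For every $z>0$, the number of codes is at most
$$\sum_fg^{|\operatorname{im}f|}=d!\,[\zeta^d]\big(1+g(e^\zeta-1)\big)^d\le d!\Big(\frac{1+g(e^z-1)}z\Big)^d,$$
where $[\zeta^d]$ denotes the coefficient of $\zeta^d$. Take $z=g^{-1/2}$, and use $e^z-1\le z+z^2$ for $0<z\le1$. ∎

For the lower bound, we let each letter choose independently when it is first seen and when it turns green. A reserve of unsolved columns gives the yellow letters room to move.

**Lemma 5.3.** If $d\ge r\ge2g_1$ and $g_1,g_2\ge1$, then
$$H^*(d,g_1+g_2)\ge\binom{g_1+1}2^{d-r}H^*(r,g_2).$$

*Proof.* Let $V$ be a list attaining $H^*(r,g_2)$, and add the new letters $[d]\times[g_1]$ to its alphabet. A ***schedule*** assigns integers $1\le\alpha_s\le\omega_s\le g_1$ to each slot $s\in[d-r]$. The other $r$ slots of $[d]$ have $\alpha_s=\omega_s=\infty$. There are $\binom{g_1+1}2^{d-r}$ schedules.

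Given a schedule, we define the guess in round $t\le g_1$ by putting the $d$ slots in distinct columns, with slot $s$ showing the letter $(s,\min\{t,\alpha_s\})$. Slots with $\omega_s<t$ stay where they were. The other slots are matched to the remaining columns so that no slot revisits a column. There are at least $r\ge2g_1$ such slots, and each slot or column has fewer than $g_1$ forbidden partners. By Fact 2.5 a matching exists, and we take the lexicographically first one.

A schedule and a word $v\in V$ define a target as follows. Take the guess of round $g_1$, and write $v$, from left to right, in the columns of the $r$ slots with $\alpha_s=\infty$. After round $g_1$, the player keeps the other columns fixed and plays the consistent strategy for $V$ in these $r$ columns.

Fix $t\le g_1$, and let $u$ be the target or any guess made after round $t$. By construction, the letter shown by slot $s$ in round $t$

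- does not occur in $u$, if $t<\alpha_s$;
- occurs once in $u$, in a different column, if $\alpha_s\le t<\omega_s$;
- occurs once in $u$, in the same column, if $\omega_s\le t$.

So the slot is gray, yellow, or green in these three cases. The responses before round $t$ thus reveal every $\alpha_s$ and $\omega_s$ that is less than $t$, which is all the player needs to form guess $t$. Hence we have defined a winning strategy, and distinct pairs of a schedule and a word $v$ give distinct targets.

The three cases also show that each later guess would have produced the same response in round $t\le g_1$ as the target. Consistency with the rounds after $g_1$ is inherited from the strategy for $V$. ∎

*Proof of Theorem 3.* Suppose that $g=o(d)$. The upper bound is Lemma 5.1. For the lower bound, fix $\varepsilon\in(0,1)$ and apply Lemma 5.3 with $r=2g$, $g_2=\lceil\varepsilon g\rceil$, and $g_1=g-g_2$. By (1), we have $H^*(2g,g_2)\ge(\varepsilon^2g^2/22)^{2g}$. Therefore
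$$H^*(d,g)\ge\binom{g_1+1}2^d\,e^{-O_\varepsilon(g)}.$$
The $d$th root of the right side is $\big((1-\varepsilon)^2/2+o(1)\big)g^2$, and $\varepsilon$ is arbitrary.

If $d=o(g)$, then Lemmas 3.3 and 5.2 give
$$d!\,(g-d+1)^d\le H^*(d,g)\le H(d,g)\le d!\,(g+2\sqrt g)^d,$$
which proves the second case. The last assertion follows from Theorem 2 and $(d!)^{1/d}\sim d/e$. ∎

**Remark 5.4.** For fixed $g$ and $d\to\infty$, the longest list of words without repeated letters that is winnable in hard mode has $(1-o(1))\binom{g+1}2^d$ words. The upper bound is in Lemma 5.1. For the lower bound, run the first phase of Lemma 5.3 with $g_1=g$ and $r=0$, using only schedules in which at least $2g$ slots have $\omega_s=g$. These slots guarantee the matchings, and the guess in round $g$ is the target. By the law of large numbers, a fraction $1-o(1)$ of all schedules qualify.

## 6 Conclusion and Questions

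Our results leave the leading constant undetermined in three settings.

1. Suppose that $d\to\infty$ and $g/d\to\lambda\in(0,\infty)$. Does $N(d,g)^{1/d}/g^2$ converge, and to what function of $\lambda$? In this range a letter can run out of untried columns, so the algebraic methods of [4] may be relevant.
2. What is $\lim_{d\to\infty}N(d,g)^{1/d}$ for a fixed game length, such as $g=6$?
3. By Theorem 1, reaching $|W|^{1/d}=\Omega(g^2)$ as $g\to\infty$ requires an alphabet of $\Omega(gd)$ letters. For $g=o(d)$, how does the leading constant depend on $\sigma/(gd)$?

## References

[1] D. Bertsimas and A. Paskov. An exact solution to Wordle. *Operations Research*, 2024. doi:10.1287/opre.2022.0434.

[2] M. Cunanan and M. Thielscher. On optimal strategies for Wordle and general guessing games. In *IJCAI*, 2023. arXiv:2305.09111.

[3] R. I. Greenberg. Effective Wordle heuristics. arXiv:2408.11730, 2024.

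[4] S. Kutin, L. Smithline, and V. Vatter. Permutation Wordle. arXiv:2609.01874, 2026.

[5] S. A. Kutin and L. M. Smithline. Permutation Wordle. arXiv:2408.00903, 2024.

[6] A. Lahiri, N. Shah, S. Agarwal, and V. Nandakumar. Deterministic algorithmic approaches to solve generalised Wordle. arXiv:2305.14756, 2023.

[7] R. Li and S. Zhu. Playing Mastermind with Wordle-like feedback. *American Mathematical Monthly*, 2024.

[8] D. Lokshtanov and B. Subercaseaux. Wordle is NP-hard. arXiv:2203.16713, 2022.

[9] W. Rosenbaum. Finding a winning strategy for Wordle is NP-complete. arXiv:2204.04104, 2022.
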